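# Explaining Typical Neural Network Decisions: A Computational Threshold Near One Bit per Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

We study rate-distortion explanations for inputs drawn from a reference distribution with independent features. Suppose that nearly every decision of a classifier can be explained by $k$ features with distortion $2^{-ck}$. We show that the complexity of finding explanations changes abruptly with $c$. For $c\ge 1.01$, a polynomial time black-box method produces a relevance ordering whose first $\mathrm{poly}(k)$ features have small expected distortion once $k$ is large. This holds for every classifier, product distribution and dimension. For $c<1$ and uniform binary or continuous inputs, no efficient algorithm for ReLU networks can reliably omit even one feature at distortion $1/5$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For uniform binary inputs the positive result holds for all $c>1$, so the threshold is exactly one bit per feature. For uniform continuous inputs it lies between $1$ and $1.01$ bits.

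## 1. Introduction

A decision of a classifier is often justified by pointing to a few input features that settle it. Macdonald et al. (2020) formalised this with a rate-distortion function: the rate is the number of features kept, and the distortion is the expected change of the score when all others are randomised. Building on Wäldchen et al. (2021), they proved that for neural networks with $d$ inputs the optimal rate is $\mathsf{NP}$-hard to approximate within $d^{1-\alpha}$ for any $\alpha>0$. Such hardness persists for decision trees (Kozachinskiy, 2023).

These theorems concern an adversarially chosen input. Macdonald et al. left open whether conditions on the network and its data could restore guarantees. The most basic condition is that the network's typical decisions have short explanations at all. This leads to the following question.

> *Q:* If nearly all decisions of a network have short explanations, how precise must these be before an efficient method can find short explanations too?

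For general classifiers, the closest result is due to Blanc et al. (2021); see Koriche & Bounia (2026) for a recent account of the area. On uniform binary inputs, the algorithm of Blanc et al. finds approximate explanations whose size is polynomial in the average size of the smallest *prime implicants*. Its benchmark therefore has distortion zero. Allowing positive distortion, however, is the purpose of the rate-distortion framework.

We answer *Q* for inputs drawn from the reference distribution.

> Suppose that nearly all inputs have an explanation of size $k$ and distortion $2^{-ck}$. For uniform inputs, finding explanations of size $\mathrm{poly}(k)$ and small distortion is hard if $c<1$, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. For large $k$ it is easy if $c>1$ in the binary case, and if $c\geq1.01$ in the continuous case.

Apart from the promise, the positive result assumes nothing about the classifier. Its constant $1.01$ is valid for every product distribution. The main new tool is a dimension-free inequality: above the threshold, an input almost never contains two small sets of features that support opposite decisions. The negative result uses list decoding to hide a satisfying assignment in the explanations, at almost no cost in precision.

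**Notation** We write $[d]=\{1,\dots,d\}$, and $\mathbf x_S$ for the components of $\mathbf x$ in $S\subseteq[d]$. The reference distribution $\mathcal V=\mu_1\otimes\dots\otimes\mu_d$ is a product measure on $[0,1]^d$, and $\mathcal U$ denotes a uniform distribution. All functions are Borel measurable. For a function $F$, the expression $\mathbb E[F\mid\mathbf x_S]$ means that the components outside $S$ are integrated against $\mathcal V$.

## 2. Rate-Distortion on Typical Inputs

Let $\Phi\colon[0,1]^d\to[0,1]$ be a classifier. The *obfuscation* of $\mathbf x$ with respect to $S$ is the vector $\mathbf y=(\mathbf x_S,\mathbf n_{S^c})$ with $\mathbf n\sim\mathcal V$. Following Macdonald et al. (2020), define

$$
D(S,\mathbf x)=\tfrac12\,\mathbb E\big(\Phi(\mathbf x)-\Phi(\mathbf y)\big)^2,
\qquad
R(\epsilon,\mathbf x)=\min\{|S| : D(S,\mathbf x)\le\epsilon\}.
$$

For Boolean classifiers on uniform binary inputs, $S$ is $\delta$-relevant exactly when $D(S,\mathbf x)\le(1-\delta)/2$. The empty set has average distortion $\operatorname{Var}\Phi\le1/4$, so $1/4$ is the trivial level.

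**Definition 2.1.** For $c>0$ and $k\in\mathbb N$, the *unexplained fraction* of $\Phi$ is

$$
\beta_c(k)=\mathbb P_{\mathbf x\sim\mathcal V}\big[R(2^{-ck},\mathbf x)>k\big].
$$

Two informal examples indicate what to expect. First take a block of $2k$ fair bits. A typical input has about $k$ ones and $k$ zeros. If we keep its ones, the obfuscation has a clear majority of ones, except with probability about $2^{-k}$. If we keep its zeros, the opposite holds. Thus for $c<1$ the *choice* of features can transmit a message unrelated to the input. Jethani et al. (2021) observed that learned explainers can encode predictions in their choice of features.

Continuous features allow stronger deception. Take $k/p$ uniform features and mark those below a small value $p$. Consider the event that noticeably more than $k$ features are marked. It is false for a typical input. Yet keeping the roughly $k$ marked features makes it true, except with probability about $e^{-k}\approx2^{-1.44k}$.

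Hence at $c=1.01$ a set of features can still support a false statement. We will show that two sets can no longer support *opposite* statements, and that this suffices.

## 3. A Relevance Ordering from Shapley Effects

Let $F=\sum_UF^U$ be the orthogonal decomposition of a bounded function on a product space (Efron & Stein, 1981). The component $F^U$ depends only on the features in $U$ and has mean zero in each of them. The *Shapley effect* of feature $i$ (Owen, 2014) is

$$
\mathrm{Sh}_i(F)=\sum_{U\ni i}\frac{\|F^U\|_2^2}{|U|}.
$$

It is easy to estimate. Let $W$ be the set of predecessors of $i$ in a random permutation, and let $\mathbf z,\mathbf n$ be independent samples. Then

$$
\mathrm{Sh}_i(F)=\mathbb E\Big[F(\mathbf z)\big(F(\mathbf z_{W\cup\{i\}},\mathbf n_{(W\cup\{i\})^c})-F(\mathbf z_W,\mathbf n_{W^c})\big)\Big].
$$

**Greedy Shapley Ordering** Given $\mathbf x$ and $1\le m\le d$, repeat the following for $j=0,\dots,m-1$.

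1. Let $\Phi_j$ be $\Phi$ with the features $\pi(1),\dots,\pi(j)$ fixed to their values in $\mathbf x$.
2. Using fresh samples, estimate all Shapley effects of $\Phi_j$ within $1/(4m)$, with total failure probability at most $1/m$.
3. Let $\pi(j+1)$ be a remaining feature with the largest estimate.

By Hoeffding's inequality, $\mathcal O(dm^3\log(2d))$ evaluations of $\Phi$ and samples from $\mathcal V$ suffice.

We compare this ordering with decision trees. A tree of depth $L$ reads at most $L$ features. Each choice of a feature, and the final real output, may be any function of the values read so far. Let $\mathrm{opt}_L(F)$ be the infimum of $\|F-g\|_2^2$ over all functions $g$ computed in this way.

**Lemma 3.1.** *For every product distribution $\mathcal V$, every $\Phi\colon[0,1]^d\to[0,1]$ and every $L\in\mathbb N$,*

$$
\mathbb E\,D(\pi([m]),\mathbf x)\le\mathrm{opt}_L(\Phi)+\frac{L^3(6+\ln m)}{2m},
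$$

*where the expectation is over $\mathbf x\sim\mathcal V$ and the samples of the algorithm.*

Blanc et al. (2021) use a greedy rule based on noise sensitivity in the same role. Lemma 3.1 adapts their approach to continuous features and scores. Its proof is in Supplement A.

## 4. Computational Complexity

### 4.1. Above the Threshold

We consider two settings:

- **(B)** $\mathcal V=\mathcal U(\{0,1\}^d)$ and $c>1$;
- **(P)** $\mathcal V$ is any product distribution and $c\ge1.01$.

**Theorem 4.1.** *In either setting there is a constant $a>0$, depending only on $c$, such that the following holds. Let $\Phi\colon[0,1]^d\to[0,1]$, $k\in\mathbb N$ and $\gamma\in(0,1)$. If $m\le d$ satisfies $m/(6+\ln m)\ge8k^6/\gamma^4$, then for $\mathbf x\sim\mathcal V$ the greedy Shapley ordering satisfies*

$$
\mathbb E\,D(\pi([m]),\mathbf x)\le\beta_c(k)+17e^{-ak}+\gamma .
$$

Thus $m=\mathcal O(k^6\gamma^{-4}\log(2k/\gamma))$ features suffice, independently of $d$. If this exceeds $d$, all features can be kept. Markov's inequality turns the bound into a guarantee for most inputs.

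The proof has three steps. We first show that the precise sets within one input nearly always agree on the score. It follows that independent inputs with different scores usually have overlapping explanations. Reading the explanations of a few random inputs then gives a shallow decision tree, and Lemma 3.1 applies. The passage from overlap to a tree follows Smyth (2002), whose theorem is also used by Blanc et al. (2021). The first step is the new one.

**Lemma 4.2** (Opposite explanations)**.** *In settings (B) and (P) there are constants $\theta\in(0,\frac12]$ and $\Gamma\in[1,2^c)$, depending only on $c$, such that the following holds. For $h\colon[0,1]^d\to[0,1]$, $k\in\mathbb N$ and $\eta>0$, let $A$ be the set of inputs $\mathbf x$ that admit sets $S,S'$ of size at most $k$ with*

$$
\mathbb E[h\mid\mathbf x_S]<\eta\qquad\text{and}\qquad\mathbb E[1-h\mid\mathbf x_{S'}]<\eta .
$$

*Then $\mathcal V(A)\le4(\Gamma^k\eta)^\theta$.*

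A union bound over $S$ would introduce a factor of order $d^k$. To avoid it in setting (P), we keep $S\cup S'$ and resample each remaining feature with probability $1/2$. We show that each of the two sets usually predicts $h$ correctly on this intermediate input. They cannot both do so. The proof is in Supplement B. Opposing feature selectors also appear in the Merlin-Arthur classifiers of Wäldchen et al. (2024).

For the second step we use the dual van den Berg–Kesten–Reimer inequality of Kahn et al. (2011), in the following form.

**Theorem 4.3** (Goldstein & Rinott, 2007, Theorem 1.5)**.** *Let $\mathbf x,\mathbf y$ be independent samples from a product distribution. Let $(f_i)$ and $(g_j)$ be finite families of non-negative functions, depending only on the features in $K_i$ and $L_j$ respectively. Then*

$$
\mathbb E\max_{K_i\cap L_j=\emptyset}f_i(\mathbf x)g_j(\mathbf y)\le\mathbb E\max_{i,j}f_i(\mathbf x)g_j(\mathbf x).
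$$

*Proof of Theorem 4.1.* Set $\epsilon=2^{-ck}$ and $\kappa=\Gamma2^{-c}<1$, and define $a$ by $e^{-a}=\kappa^{\theta/2}$. Let $M_S(\mathbf x)$ and $V_S(\mathbf x)$ be the mean and variance of $\Phi$ given $\mathbf x_S$. Then

$$
2D(S,\mathbf x)=V_S(\mathbf x)+\big(M_S(\mathbf x)-\Phi(\mathbf x)\big)^2. \tag{1}
$$

Call $S$ *decisive* at $\mathbf x$ if $|S|\le k$ and $V_S(\mathbf x)\le2\epsilon$. This property depends only on $\mathbf x_S$. Let $\Delta(\mathbf x)$ be the largest difference $M_S(\mathbf x)-M_{S'}(\mathbf x)$ between decisive sets, or zero if there are none.

*Step 1: Decisive sets agree.* Put $\xi=\kappa^{k/4}$ and fix $u\in[0,1]$. Suppose that $\mathbf x$ has decisive sets with $M_S(\mathbf x)\le u-\xi$ and $M_{S'}(\mathbf x)\ge u+\xi$. By Chebyshev's inequality, $\mathbf x$ lies in the set $A$ of Lemma 4.2 for $h=\mathbf 1[\Phi\ge u]$ and $\eta=3\epsilon/\xi^2$. This has probability at most $4(3\kappa^{k/2})^\theta\le12e^{-ak}$.

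For fixed $\mathbf x$, the values $u$ with this property form a set of length $(\Delta(\mathbf x)-2\xi)_+$. Integration over $u$ gives

$$
\mathbb E\Delta\le2\xi+12e^{-ak}\le14e^{-ak}. \tag{2}
$$

*Step 2: A random decision tree.* Let $G=\{\mathbf x:R(\epsilon,\mathbf x)\le k\}$. For $\mathbf x\in G$, let $S(\mathbf x)$ be the first set in a fixed order with size at most $k$ and distortion at most $\epsilon$. Otherwise let $S(\mathbf x)=\emptyset$. By (1), for $\mathbf x\in G$ the set $S(\mathbf x)$ is decisive and

$$
|M_{S(\mathbf x)}(\mathbf x)-\Phi(\mathbf x)|\le\sqrt{2\epsilon}. \tag{3}
$$

Draw $\mathbf x,\mathbf n^0,\mathbf n^1,\dots$ independently from $\mathcal V$ and define

$$
Q_0=\emptyset,\qquad\mathbf y^j=(\mathbf x_{Q_j},\mathbf n^j_{Q_j^c}),\qquad Q_{j+1}=Q_j\cup S(\mathbf y^j).
$$

Let $O_j$ be the event that $S(\mathbf x)$ and $S(\mathbf y^j)$ share a feature outside $Q_j$. Whenever it occurs, a new element of $S(\mathbf x)$ is read. So at most $k$ of these events occur. With $N=\lceil k/\gamma\rceil$, there is therefore an index $j<N$ with $\mathbb P[O_j]\le\gamma$. Fix it and write $\mathbf y=\mathbf y^j$.

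Let $\mathcal H$ denote the history $(\mathbf n^0,\dots,\mathbf n^{j-1},Q_j,\mathbf x_{Q_j})$. Given $\mathcal H$, the vectors $\mathbf x$ and $\mathbf y$ agree on $Q_j$ and are independent samples from the product distribution outside $Q_j$. For fixed noise vectors, $\mathbf x\mapsto M_{Q_j}(\mathbf x)$ is computed by a tree of depth $kN$. Hence

$$
\mathrm{opt}_{kN}(\Phi)\le\mathbb E\big(\Phi(\mathbf x)-M_{Q_j}(\mathbf x)\big)^2=\tfrac12\,\mathbb E\big(\Phi(\mathbf x)-\Phi(\mathbf y)\big)^2. \tag{4}
$$

*Step 3: The tree is accurate.* Let $E$ be the event that $\mathbf x,\mathbf y\in G$ and $O_j$ does not occur. Its complement contributes at most $\beta_c(k)+\gamma/2$ to the right side of (4).

For $u\in[0,1]$, let $f_S$ indicate that $S$ is decisive with $M_S>u$. Let $g_S$ indicate that $S$ is decisive with $M_S\le u$. Given $\mathcal H$, both depend only on $S\setminus Q_j$. Applying Theorem 4.3 conditionally on $\mathcal H$ and then averaging gives

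$$
\mathbb P\big[E,\ M_{S(\mathbf x)}(\mathbf x)>u\ge M_{S(\mathbf y)}(\mathbf y)\big]\le\mathbb E\max_{S,S'}f_S(\mathbf x)g_{S'}(\mathbf x).
$$

Integrating over $u$, we obtain

$$
\mathbb E\Big[\mathbf 1_E\big(M_{S(\mathbf x)}(\mathbf x)-M_{S(\mathbf y)}(\mathbf y)\big)_+\Big]\le\mathbb E\Delta .
$$

The event $E$ is symmetric in $\mathbf x$ and $\mathbf y$, and scores lie in $[0,1]$. By (2) and (3), the contribution of $E$ to (4) is thus at most

$$
\mathbb E\big[\mathbf 1_E(\Phi(\mathbf x)-\Phi(\mathbf y))_+\big]\le\mathbb E\Delta+2\sqrt{2\epsilon}\le17e^{-ak}.
$$

We have shown that

$$
\mathrm{opt}_{kN}(\Phi)\le\beta_c(k)+17e^{-ak}+\gamma/2. \tag{5}
$$

Since $kN\le2k^2/\gamma$, the additional term in Lemma 3.1 with $L=kN$ is at most $\gamma/2$. This completes the proof. □

Inequality (5) is also a structural statement. Above the threshold and for large $k$, a classifier with explanations for nearly all decisions is close to a decision tree of depth $\mathcal O(k^2/\gamma)$.

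### 4.2. Below the Threshold

We now allow the algorithm to inspect the network, whose weights are rational numbers written in binary. For continuous inputs, it may read the binary digits of $\mathbf x$ on demand.

**Theorem 4.4.** *Let $\mathcal V$ be $\mathcal U(\{0,1\}^d)$ or $\mathcal U([0,1]^d)$. Fix $c\in(0,1)$ and $\alpha\in(0,1]$, and assume $\mathsf{NP}\not\subseteq\mathsf{BPP}$. Then no randomised polynomial time algorithm solves the following problem with probability at least $1/100$, taken over $\mathbf x$ and its own randomness.*

GIVEN: *A ReLU network $\Phi\colon[0,1]^d\to[0,1]$, an integer $k$ with $\log_2d\le k\le d^\alpha$ and $\beta_c(k)\le1/d$, and a random input $\mathbf x\sim\mathcal V$.*

FIND: *A set $S\ne[d]$ with $D(S,\mathbf x)\le1/5$.*

In settings (B) and (P), Theorem 4.1 solves this same problem for $\alpha<1/6$ and large $d$, keeping only $o(d)$ features.

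The proof turns the first example of Section 2 into a channel that carries a satisfying assignment. Sending each bit through its own block would be too imprecise, since a single failing block would corrupt the message. We instead spread a codeword over the blocks, so that almost all of them must fail before the message is lost.

We use three known facts.

- If formulas with exactly one satisfying assignment can be distinguished from unsatisfiable ones in randomised polynomial time, then $\mathsf{NP}\subseteq\mathsf{BPP}$ (Valiant & Vazirani, 1986).
- Let $q$ be prime. Given at most $B$ points of $\mathbb F_q^2$, all polynomials of degree less than $n$ whose graphs contain more than $\sqrt{nB}$ of them can be listed deterministically in time polynomial in $n$, $B$ and $q$ (Guruswami & Sudan, 1999).
- A Boolean circuit can be converted in polynomial time into a ReLU network $[0,1]^d\to[0,1]$ that agrees with it on $\{0,1\}^d$ (see Macdonald et al., 2020).

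*Proof of Theorem 4.4.* Let $H_2$ be the binary entropy function. Choose a constant $\tau$ such that $1/\tau\ge6$ is an even integer and

$$
(1-\tau)\big(\tfrac12-H_2(3\tau)\big)\ge\tfrac c2+\tau. \tag{6}
$$

This is possible because $c<1$. Let $\psi$ be a formula in $n$ variables with at most one satisfying assignment. We may assume that $n$ is large. Choose a prime $q$ with $n/\tau^4<q\le2n/\tau^4$ and set

$$
B=q/\tau^2,\qquad k=(\tfrac12-\tau)Bq,\qquad d=\max\{q^2B,\lceil k^{1/\alpha}\rceil\}.
$$

Then $d$ is polynomial in $n$ and $\log_2d\le k\le d^\alpha$. We treat binary inputs first.

*The classifier.* Assign disjoint blocks of $B$ features to the points of $\mathbb F_q^2$. For $b\in\{0,1\}$, call a block *$b$-heavy* if at least $(\frac12+2\tau)B$ of its bits equal $b$. Call it *heavy* if it is $0$-heavy or $1$-heavy. The *blocks of* an assignment $\mathbf w\in\{0,1\}^n$ are the $q$ blocks on the graph of the polynomial $\sum_iw_iX^{i-1}$.

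Say that the input *signals $b$* if both of the following hold:

1. at most $B$ blocks are heavy;
2. at least $\tau q$ blocks of some satisfying assignment of $\psi$ are $b$-heavy.

Let $\Psi$ output $b$ if the input signals $b$ but not $1-b$. Otherwise let it output the parity of all $d$ bits.

Since $\tau q>\sqrt{nB}$, all candidates for the second condition can be listed and checked whenever the first holds. So a circuit for $\Psi$, and a network $\Phi$ agreeing with it, can be constructed in polynomial time.

*Satisfiable formulas.* Let $\mathbf w$ be the unique satisfying assignment. Call $\mathbf x$ *balanced* if every block contains at least $(\frac12-\tau)B$ bits of each value. By Hoeffding's inequality, this fails with probability at most $2q^2e^{-2q}\le1/(2d)$.

Let $\mathbf x$ be balanced and $b=\Psi(\mathbf x)$. Form $S$ by taking $(\frac12-\tau)B$ features of value $b$ from each block of $\mathbf w$. Then $|S|=k$. In the obfuscation $\mathbf y$, no block of $\mathbf w$ can be $(1-b)$-heavy. Thus $\mathbf y$ never signals $1-b$. It remains to bound the probability that it fails to signal $b$.

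A block of $\mathbf w$ fails to be $b$-heavy only if fewer than $3\tau B$ of its $(\frac12+\tau)B$ free bits equal $b$. This has probability at most $2^{-(1/2-H_2(3\tau))B}$. The second condition fails only if more than $(1-\tau)q$ of these independent events occur. By (6), this has probability at most

$$
2^q\,2^{-(c/2+\tau)Bq}\le\tfrac12\,2^{-ck}.
$$

Every other block is heavy with probability at most $2e^{-8q}$. The first condition fails only if at least $B-q\ge B/2$ of these blocks are heavy. This has probability at most

$$
\big(2q^2e^{-8q}\big)^{B/2}\le e^{-Bq}\le\tfrac12\,2^{-ck}.
$$

Hence $D(S,\mathbf x)\le\frac12\,2^{-ck}$, and $\beta_c(k)\le1/d$.

*Unsatisfiable formulas.* Now $\Psi$ is the parity function. Every $S\ne[d]$ has distortion $1/4$ at every input.

*Continuous inputs.* As in Macdonald et al. (2020), precede each input of the network by a ramp that rises from $0$ to $1$ on an interval around $1/2$. Give this interval length $2^{-k}/(2d)$. The required weights have polynomial bit length.

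A uniform vector has a component in this interval with probability at most $2^{-k}/2\le1/(2d)$. If $\mathbf x$ has no such component, then all its distortions differ by at most $2^{-k}/4$ from those of its rounding under $\Psi$. So $\beta_c(k)\le1/d$ still holds in the satisfiable case. In the unsatisfiable case, all proper subsets have distortion above $0.24$, except on an exponentially small fraction of inputs.

*The reduction.* Suppose that an algorithm for the stated problem exists. Run it, cut off at its polynomial time bound, on a large constant number of independent inputs. Estimate the distortion of each returned proper subset within $0.01$ by sampling. Accept if some estimate is below $0.22$.

This accepts with high probability if $\psi$ is satisfiable and rejects with high probability otherwise. Therefore $\mathsf{NP}\subseteq\mathsf{BPP}$. □

## 5. Conclusion

Whether short explanations of typical decisions can be found depends on how precise the existing ones are. Below one bit per feature, their existence does not even allow an efficient algorithm to discard a single feature, unless $\mathsf{NP}\subseteq\mathsf{BPP}$. Slightly above one bit, a greedy relevance ordering succeeds for every classifier that has such explanations.

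For uniform continuous inputs we have located the transition only within $[1,1.01]$, and the case $c=1$ remains open for binary inputs. The positive result requires inputs drawn from the product reference distribution, and explanations for nearly all of them. It returns sets of polynomial size and small distortion, and does not recover the original size or precision. Its constant $a$ is very small near the threshold. Guarantees for dependent data, or for networks that have short explanations for only one class, are the natural next questions.

---

# Supplementary Material

## A. Proof of Lemma 3.1

We first show that every $[0,1]$-valued function $F$ on a product space satisfies

$$
\operatorname{Var}F\le\mathrm{opt}_L(F)+2L^3\max_i\mathrm{Sh}_i(F). \tag{7}
$$

We use the hybrid argument of O'Donnell et al. (2005). We may assume that $L$ is at most the number of features, and consider a tree that reads exactly $L$ distinct features $i_1,\dots,i_L$. Its best output is the conditional mean of $F$ given the values read. Write this mean as $\mathbb EF+g$. Its squared error is $\operatorname{Var}F-\|g\|_2^2$.

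Splitting according to the set of features read shows that $g$ is a sum of functions of $L$ features each. With $P=\sum_{|U|\le L}F^U$, it follows that

$$
\|g\|_2^2=\mathbb E[gF]=\mathbb E[gP].
$$

Run the tree on a random $\mathbf x$. Let $\mathbf z^j$ be $\mathbf x$ with the features $i_1,\dots,i_j$ replaced by those of an independent sample. Then $\mathbf z^L$ is independent of the values read, so $\mathbb E[g(\mathbf x)P(\mathbf z^L)]=0$.

Given the first $j-1$ values read, the index $i_j$ is fixed, $\mathbf z^{j-1}$ has the product distribution, and $\mathbf z^j$ arises from it by resampling feature $i_j$. Therefore

$$
\mathbb E\big(P(\mathbf z^{j-1})-P(\mathbf z^j)\big)^2\le2\max_i\sum_{U\ni i,\ |U|\le L}\|F^U\|_2^2\le2L\max_i\mathrm{Sh}_i(F).
$$

Telescoping and the Cauchy–Schwarz inequality give

$$
\|g\|_2^2\le L\,\|g\|_2\big(2L\max_i\mathrm{Sh}_i(F)\big)^{1/2},
$$

which proves (7).

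Next, define the potential

$$
\Pi(F)=\sum_U\|F^U\|_2^2\sum_{l=1}^{\min\{|U|,m\}}\frac1l\ \in\ \Big[0,\frac{1+\ln m}4\Big].
$$

If feature $i$ is fixed to a random value, then the component indexed by $U\not\ni i$ has expected squared norm $\|F^U\|_2^2+\|F^{U\cup\{i\}}\|_2^2$. So the expected decrease of $\Pi$ is

$$
\sum_{U\ni i,\ |U|\le m}\frac{\|F^U\|_2^2}{|U|}\ge\mathrm{Sh}_i(F)-\frac1{4m}.
$$

The algorithm chooses $\pi(j+1)$ without looking at the remaining features of $\mathbf x$. These still have their product distribution, so the bound applies at every step. The chosen Shapley effect falls short of the largest by at most $1/(2m)+1/(4m)\le1/m$ in expectation. Summing over all steps gives

$$
\sum_{j<m}\mathbb E\max_i\mathrm{Sh}_i(\Phi_j)\le\frac{1+\ln m}4+\frac14+1=\frac{6+\ln m}4 .
$$

Choose $j<m$ whose summand is at most the average. Restricting a tree for $\Phi$ gives a tree for $\Phi_j$, so $\mathbb E\,\mathrm{opt}_L(\Phi_j)\le\mathrm{opt}_L(\Phi)$. By (7) and the law of total variance,

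$$
\mathbb E\,D(\pi([m]),\mathbf x)=\mathbb E\operatorname{Var}\Phi_m\le\mathbb E\operatorname{Var}\Phi_j\le\mathrm{opt}_L(\Phi)+\frac{L^3(6+\ln m)}{2m}.\qquad\square
$$

## B. Proof of Lemma 4.2

We first assume that every feature takes finitely many values. We will choose a large constant $\sigma\ge2$ and put $\theta=1/\sigma$. The other parameters are as follows, with $\omega=0.495$.

| Setting | noise rate $t$ | $\lambda$ | $s$ |
|---|---|---|---|
| (B) | $0$ | $1$ | $2-2^\theta$ |
| (P) | $1/2$ | $0.816$ | $1-(e^{3\omega\theta}-1)/3$ |

Set $\Gamma=s^{-\sigma}/\lambda$. As $\sigma\to\infty$, this tends to $2$ in setting (B). In setting (P) it tends to $e^{0.495}/0.816<2.011<2^{1.01}$. Hence $0<s<1$ and $1\le\Gamma<2^c$ for all large $\sigma$.

### B.1. A Single Feature

**Lemma B.1.** *For all sufficiently large $\sigma$ the following holds. Let $\mu$ be the distribution of one feature, let $V$ be a set of its values, and put $p=\mu(V^c)$. There is a number $r\ge0$ such that*

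$$
(1-p)^{1-\theta}r^\theta\le1-sp \tag{8}
$$

*and every function $b\ge0$ of this feature satisfies*

$$
\mathbb E\Big[\mathbf 1_V\max\big\{((1-t)b+t\,\mathbb Eb)^\sigma,\ \lambda b^\sigma\big\}\Big]\le r\,\mathbb Eb^\sigma. \tag{9}
$$

*Proof.* In setting (B), take $r=1$. Then (9) is immediate, and (8) holds for each of the possible values $p\in\{0,\frac12,1\}$.

Consider setting (P). The cases $p=1$ and $\mathbb Eb=0$ are trivial. By homogeneity, assume $\mathbb Eb=1$. Put

$$
g=\sigma(b-1),\qquad X=\Big(1+\frac g\sigma\Big)^\sigma,\qquad Y=\Big(1+\frac g{2\sigma}\Big)^\sigma,\qquad Z=\max\{Y,\lambda X\}.
$$

Then $\mathbb Eg=0$, and (9) reads $\mathbb E[\mathbf 1_VZ]\le r\,\mathbb EX$.

*Pointwise bounds.* We claim that for large $\sigma$ and all $g\ge-\sigma$,

$$
\max\{Z,\ 0.84\}\le X-g/2, \tag{10}
$$

$$
\max\{Z-0.235,\ 0.31\}\le0.82X-g/10. \tag{11}
$$

By the mean value theorem, $X-Y=\zeta^{\sigma-1}g/2$ for some $\zeta$ between $b$ and $(1+b)/2$. We have $\zeta\ge1$ if $g\ge0$, and $\zeta\le1$ otherwise. Thus $Y\le X-g/2$ always holds.

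For $g\le-20$, both claims follow from $Z\le1$ and $X\geq 0$. For $g\ge100$, we have $X\ge(1+g/2)^2\ge25g$ and

$$
Y/X\le\exp\Big(-\frac{g\sigma}{2(g+\sigma)}\Big)\le e^{-1/2}<\lambda,
$$

which again gives both claims.

On $[-20,100]$, we have $X\to e^g$ and $Y\to e^{g/2}$ uniformly. So it suffices that the five remaining inequalities are strict in the limit:

$$
\begin{aligned}
\min_g\,(0.184e^g-g/2)&=\tfrac12(1+\ln0.368)>0,\\
\min_g\,(e^g-g/2)&=\tfrac12(1+\ln2)>0.84,\\
\min_g\,(0.82e^g-g/10)&=\tfrac1{10}(1+\ln8.2)>0.31,\\
\max_g\,(g/10-0.004e^g)&=\tfrac1{10}(\ln25-1)<0.235,\\
\max_g\,(e^{g/2}-0.82e^g+g/10)&\le\frac{(19/15)^2}{3.28}+\frac{\ln(3/4)-1}5<0.235.
\end{aligned}
$$

For the last line, substitute $u=e^{g/2}$, use $\ln u\le\ln(3/4)+4u/3-1$, and maximise the resulting quadratic. This proves (10) and (11).

*Proof of (9).* Put

$$
z=\frac p{1-p},\qquad w=\min\Big\{1,\frac{0.84z}{0.235+0.53z}\Big\},\qquad r=1-0.18w.
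$$

Combining (10) and (11) with weights $1-w$ and $w$ gives

$$
\mathbf 1_VZ\le rX-(0.5-0.4w)g+0.235w\,\mathbf 1_V-(0.84-0.53w)\mathbf 1_{V^c}.
$$

The term containing $g$ has mean zero. The last two terms together have non-positive mean, by the choice of $w$. This proves (9).

*Proof of (8).* We first check that

$$
r\le e^{\omega z}/(1+z). \tag{12}
$$

If $w=1$, then $r=0.82$, while the minimum of the right side is $\omega e^{1-\omega}>0.8202$. If $w<1$, use $e^{\omega z}\ge1+0.495z+0.1225z^2$. It then suffices that

$$
0.1512(1+z)-(0.505-0.1225z)(0.235+0.53z)\ge0.
$$

The left side is at least $0.032-0.088z+0.064z^2$, which has negative discriminant. So (12) holds.

After division by $1-p$, inequality (8) becomes $(r(1+z))^\theta\le1+(1-s)z$. For $z\le3$, inequality (12) and convexity give

$$
(r(1+z))^\theta\le e^{\omega\theta z}\le1+\tfrac z3(e^{3\omega\theta}-1)=1+(1-s)z.
$$

For $z\ge3$, we use $r\le1$, concavity and $4<e^{3\omega}$ to obtain

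$$
(r(1+z))^\theta\le(1+z)^\theta\le1+\tfrac z3(4^\theta-1)\le1+(1-s)z.\qquad\square
$$

### B.2. Ordered Lists of Explanations

For a function $f\ge0$ of some set of features and a subset $U$ of them, let $N_Uf(\mathbf x)$ be the expected value of $f$ after each feature outside $U$ is independently resampled with probability $t$. Define

$$
\mathcal Mf(\mathbf x)=\max_U\lambda^{\theta|U|}N_Uf(\mathbf x),\qquad
\Lambda(C)=\sup\big\{\mathbb E[\mathbf 1_C\,\mathcal Mf]: f\ge0,\ \|f\|_\sigma\le1\big\}.
$$

The quantity $\Lambda(C)$ is increasing in the set $C$.

A *term* $T$ assigns values to some features. Let $|T|$ be their number and $\mathbb P[T]$ the probability that a random input matches $T$. In an ordered list of terms, the *cell* $C_T$ consists of the completions of $T$ that match no earlier term. We view it as a subset of the product space of the features not assigned by $T$.

Lovett et al. (2020) also combine first matching terms with noise to obtain dimension-free bounds, in their case for compressing decision lists. We need the following weighted inequality.

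**Lemma B.2.** *Every finite ordered list $\mathcal L$ of terms satisfies*

$$
W(\mathcal L):=\sum_{T\in\mathcal L}s^{|T|}\,\mathbb P[T]\,\Lambda(C_T)\le1 .
$$

*Proof.* We use induction on the number of features. If there are none, at most one cell is non-empty, and it contributes $1$.

Otherwise fix a feature $i$. Let $\mathcal L^*$ be the list of terms that do not assign $i$. For a value $v$, obtain $\mathcal L^v$ from $\mathcal L$ by deleting the terms that assign a different value to $i$ and erasing $i$ from the others. These lists involve one feature fewer.

Consider a term that does not assign $i$. Write $C$, $C^*$ and $C^v$ for its cells in $\mathcal L$, $\mathcal L^*$ and $\mathcal L^v$. Then $C^v$ is the section of $C$ at $v$, and $C^v\subseteq C^*$. We claim that

$$
\Lambda(C)\le(1-s)\Lambda(C^*)+s\,\mathbb E_v\Lambda(C^v). \tag{13}
$$

Let $f\ge0$ with $\|f\|_\sigma\le1$, and define

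$$
f_v=\max\big\{(1-t)f(\cdot,v)+t\,\mathbb E_{v'}f(\cdot,v'),\ \lambda^\theta f(\cdot,v)\big\}.
$$

Distinguishing the cases $i\notin U$ and $i\in U$ shows that $\mathcal Mf(\cdot,v)\le\mathcal Mf_v$. Therefore

$$
\mathbb E[\mathbf 1_C\,\mathcal Mf]\le\mathbb E_v\big[\Lambda(C^v)\|f_v\|_\sigma\big]. \tag{14}
$$

Let $V$ be any set of values, with $p$ and $r$ as in Lemma B.1. Applying (9) with the other features fixed and then averaging gives $\mathbb E_v[\mathbf 1_V\|f_v\|_\sigma^\sigma]\le r$. By Hölder's inequality and (8),

$$
\mathbb E_v\big[\mathbf 1_V\|f_v\|_\sigma\big]\le(1-p)^{1-\theta}r^\theta\le1-s+s\,\mu_i(V).
$$

Take $V=\{v:\Lambda(C^v)>u\}$ and integrate over $u\in[0,\Lambda(C^*)]$. Together with (14), this proves (13).

A term that assigns the value $v$ to $i$ has the same cell in $\mathcal L$ and $\mathcal L^v$. Its summand in $W(\mathcal L)$ is $s\,\mu_i(\{v\})$ times its summand in $W(\mathcal L^v)$. Summing over both kinds of terms, we obtain

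$$
W(\mathcal L)\le(1-s)W(\mathcal L^*)+s\,\mathbb E_vW(\mathcal L^v)\le1.\qquad\square
$$

### B.3. Two Opposite Lists

List all terms $T$ of size at most $k$ with $\mathbb E[h\mid T]<\eta$, in any order. For such a term, let $f_T$ be the restriction of $(h/\eta)^\theta$ to its completions. Then $\|f_T\|_\sigma\le1$. For $\mathbf x\in A$, let $T(\mathbf x)$ be the first matching term. Lemma B.2 gives

$$
\mathbb E\big[\mathbf 1_A(\mathbf x)\,\mathcal Mf_{T(\mathbf x)}(\mathbf x)\big]\le s^{-k}. \tag{15}
$$

Define $T'(\mathbf x)$ in the same way for $1-h$.

For $\mathbf x\in A$, obtain $\mathbf y$ by keeping the features of both $T(\mathbf x)$ and $T'(\mathbf x)$, and resampling each other feature with probability $t$. Since $h^\theta+(1-h)^\theta\ge1$, at least one of

$$
\mathbb E_{\mathbf y}\,h(\mathbf y)^\theta\qquad\text{and}\qquad\mathbb E_{\mathbf y}\,(1-h(\mathbf y))^\theta
$$

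is at least $1/2$.

In the first case, let $U$ consist of the features of $T'(\mathbf x)$ that are not assigned by $T(\mathbf x)$. Then $|U|\le k$, and so

$$
\mathcal Mf_{T(\mathbf x)}(\mathbf x)\ge\tfrac12\,\lambda^{\theta k}\eta^{-\theta}.
$$

By (15), the inputs in this case have probability at most $2s^{-k}\lambda^{-\theta k}\eta^\theta=2(\Gamma^k\eta)^\theta$. The second case is symmetric. This proves Lemma 4.2 for features with finitely many values.

Finally, let $\mathcal V$ be any product distribution. Let $h_j$ be the conditional expectation of $h$ on the dyadic grid of mesh $2^{-j}$. The finite case applies to $h_j$ with the same constants. By the product structure and martingale convergence, $\mathbb E[h_j\mid\mathbf x_S]\to\mathbb E[h\mid\mathbf x_S]$ almost surely for each of the finitely many sets $S$. The inequalities defining $A$ are strict, so almost every $\mathbf x\in A$ lies in the corresponding set for $h_j$ for all large $j$. Fatou's lemma completes the proof. □
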